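\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand\ket[1]{| #1 \rangle}
\newcommand\bra[1]{\langle #1 |}
\newcommand\tr{\operatorname{tr}}
\newcommand\eff{\operatorname{eff}}
\newcommand\supp{\operatorname{supp}}
\newcommand\prank{\operatorname{rank}_{\mathrm{psd}}}
\newcommand\KL{\operatorname{KL}}
\newcommand\Q{\mathsf{Q}}
\newcommand\E{\mathbb{E}}
\newcommand\h{\mathcal{H}}
\newcommand\one{\mathbf{1}}

\begin{document}

\title{An Exponential Lower Bound for EPR Pairs in Exact Correlation Generation, and a Classification of Seeds}
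\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two separated parties share a quantum state, called a \emph{seed}, and want to sample a classical correlation without communication. The smallest possible seed is determined by the PSD-rank of the target, but it has to be tailored to that target. We ask what is lost when the seed consists of copies of one fixed state. Firstly, we give an explicit correlation that a pure seed with $n$ qubits per party generates exactly, but that requires $\Omega(2^{n/2})$ EPR pairs, even if a small constant error in relative entropy is allowed. Secondly, we classify all finite-dimensional bipartite states, in the model where each party may abort and the output must be exact when neither does. Suppose a state contains a noiseless, partially entangled pair of qubits on an event that both parties can recognize. Then $O(n^2)$ copies generate any correlation of any $n$-qubit seed with constant success probability, and $\Omega(n^2/\log n)$ copies are necessary in the worst case. Every other state needs $2^{\Omega(n)}$ copies. In this model, the pure states that simulate all seeds with polynomial overhead are therefore exactly those whose nonzero Schmidt coefficients are not all equal. Lastly, we show that the same criterion governs the rate at which weakly correlated bits can be generated without aborts and with vanishing total variation error.
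\end{abstract}

\section{Introduction}

Generating a classical correlation is one of the simplest tasks in which entanglement has a provable advantage. Alice and Bob share a seed state, each of them measures one half of it, and their outcomes $(X,Y)$ should follow a target distribution $P$. They receive no inputs and do not communicate. The least number of qubits per party that suffices is the quantum correlation complexity of $P$, and it is known that \cite{Zha12,JSWZ13}
\begin{equation}\label{eq:Q}
\Q(P)=\lceil\log_2\prank(P)\rceil .
\end{equation}
This can be exponentially smaller than the number of shared random bits needed \cite{AST03,Zha12}.

Eq.~\eqref{eq:Q} assumes that the seed may be chosen after the target. Chen, Lin, Lin, Wei and Yao \cite{CLLWY23} studied what happens when the seed is given. They showed that a pure seed generates $P$ exactly when $P$ has a PSD factorization $P(x,y)=\tr(C_xD_y)$ with $\sum_xC_x=\sum_yD_y=\Lambda$, where $\Lambda$ is the diagonal matrix of Schmidt coefficients. They call this a diagonal form. They also proved that the existence of such a factorization is NP-hard to decide, and derived several necessary conditions on $\Lambda$.

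So the Schmidt coefficients matter, and it is natural to ask how much. The examples in \cite{CLLWY23} are small, and a few EPR pairs generate each of them to good accuracy. Can a seed of the wrong shape always be compensated for by making it polynomially larger? In particular, are EPR pairs a universal currency for this task? If they are not, which states are? We answer these questions below.

\section*{Contributions}

Our main results are the following. All states are finite-dimensional, and constants may depend on the fixed state $\rho$.
\begin{itemize}
\item We construct a correlation $P_n$ with full support and $\Q(P_n)\le n$ whose exact generation requires $\Omega(2^{n/2})$ EPR pairs (Theorem~\ref{thm:epr}). Fewer than $2^n$ shared random bits generate $P_n$, so EPR pairs lose the exponential quantum advantage on this target. The bound survives a small constant error in relative entropy, as well as local aborts with constant success probability (Theorem~\ref{thm:main}).

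\item We classify all bipartite states $\rho$, pure or mixed, when local aborts are allowed (Theorem~\ref{thm:main}). Call $\rho$ \emph{tilted} if it contains a noiseless, partially entangled pair of qubits on an event that both parties can recognize (Definition~\ref{def:tilted}). If $\rho$ is tilted and $m\ge Cn$, then $m$ copies generate the hardest target with $\Q(P)\le n$ with success probability $e^{-\Theta(n^2/m)}$, up to a factor $O(m)$. If $\rho$ is not tilted, the success probability for $P_n$ is $O(m2^{-\delta n})$ for some $\delta>0$.

\item We show that the same criterion applies without aborts to many independent pairs of bits with a small correlation $r$, at vanishing total variation error (Theorem~\ref{thm:rate}). A tilted state needs $r^{2-o(1)}$ copies per pair. Any other state needs $\Omega(r^{2-\delta'})$ copies per pair for some $\delta'>0$, and the number of EPR pairs needed is $\Theta(r)$.
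\end{itemize}

Two things are not proved here. We do not obtain an exponential lower bound for a classical target at \emph{constant total variation} error. Remarks~\ref{rem:tv} and~\ref{rem:cq} give what we can prove in that direction. Also, we remove the aborts from the general $O(n^2)$ upper bound only for generic pure states of Schmidt rank at least three, at the price of a small error (Corollary~\ref{cor:generic}).

\section*{Related work}

When the target is an entangled \emph{pure state}, the limits of EPR pairs are well understood. Entanglement dilution needs communication \cite{LP99,HW03,HL04}, because local operations cannot create entanglement spread \cite{Har09}. Embezzling states remove this obstacle \cite{vDH03,vLSWW24}. Asymptotic conversions between pure states under local operations and shared randomness were recently characterized in \cite{ACC26}, where almost every two-qutrit pure state is found to be universal and maximally entangled states form the lowest class. Our upper bounds are a quantitative use of the spectrum-matching technique from this line of work. Its lower bounds do not apply to a classical target, since the parties may choose any purification of the target, and enough EPR pairs approximate every such target. The main new content of this paper is the lower bounds for classical targets and the classification of mixed seeds.

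For classical targets, Lin, Chen, Lin and Wei \cite{LCLW23} showed that one correlation can certify the Schmidt coefficients of a seed whose dimension is known exactly. Our bounds allow the competing seed to have exponentially more qubits. Terhal, Horodecki, Leung and DiVincenzo \cite{THLD02} determined the EPR rate for generating a state when sublinear communication is free, and Winter \cite{Win05} compared it with Wyner's common information \cite{Wyn75}. Example~\ref{ex:dsbs} shows that forbidding this communication raises the rate by an unbounded factor, already for a pair of bits. Noisy shared entanglement has been studied for correlation generation in \cite{SWSW24}, and for games and communication in \cite{KL26}.

In tasks with inputs the picture is mixed. An unlimited supply of EPR pairs is universal, up to a constant factor in communication, for computing Boolean functions with bounded error \cite{CH19}. It is not universal for nonlocal games \cite{JP11,VW11,Lal26}. The seed behind $P_n$ is, up to a phase, the state used by Regev and Vidick \cite{RV15} in a game with quantum questions, which builds on \cite{LTW13}. Their analysis of maximally entangled strategies is the closest precedent for our row and column estimates. We also borrow the entropy argument of Nayak \cite{Nay99}, the row-plus-column decomposition of Lust-Piquard and Pisier \cite{LPP91}, and the tensorization argument for Beigi's quantum maximal correlation \cite{Bei13}.

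\section*{Preliminaries}

We write $\log$ for the logarithm to base $2$, $h$ for the binary entropy, and $\KL(P'\|P)$ for the relative entropy in nats. The operator norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the Schatten norm of a matrix or the $\ell_p$ norm of a sequence. An expectation over strings in $\{\pm1\}^d$ is uniform unless another distribution is indicated.

A seed is a state $\sigma$ on $\h_A\otimes\h_B$. Restricting to the supports of the reduced states $\sigma_A$ and $\sigma_B$ does not change what the seed can do, so we assume that they are invertible when convenient. By \cite{JSWZ13}, $\Q(P)\le n$ if and only if some pure state of Schmidt rank at most $2^n$ generates $P$.

The \emph{efficiency} $\eff(\sigma,P)$ is the largest $\eta$ for which there are PSD matrices $A_x$ and $B_y$ with
\begin{equation}\label{eq:eff}
\sum_xA_x\le I,\qquad \sum_yB_y\le I,\qquad \tr\big(\sigma(A_x\otimes B_y)\big)=\eta P(x,y)\quad\text{for all }x,y.
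\end{equation}
Thus each party may abort, with probability $\eta$ neither does, and in that case the output has distribution exactly $P$. The seed generates $P$ in the sense of \cite{CLLWY23} if and only if $\eff(\sigma,P)=1$. If each party replaces an abort by an arbitrary output, the result is within total variation distance $1-\eta$ of $P$. For a fixed state $\rho$ we put
\[
e_\rho(n,m)=\inf\{\eff(\rho^{\otimes m},P):\Q(P)\le n\}.
\]
We call $\rho$ \emph{universal} if there is a polynomial $p$ with $e_\rho(n,p(n))\ge1/p(n)$ for all $n\geq 1$.

For $0<r<1$, let $W_r(x,y)=(1+rxy)/4$ on $\{\pm1\}^2$ be the doubly symmetric binary source. The \emph{rate} $R_\rho(r)$ is the infimum of all $R$ such that $\lceil Rd\rceil$ copies of $\rho$ generate $W_r^{\otimes d}$, without aborts, with total variation error tending to $0$ as $d\to\infty$. It is $+\infty$ if there is no such $R$.

Finally, for $0<\lambda<1$ we write
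\[
\ket{\phi_\lambda}=\frac{\ket{00}+\sqrt\lambda\,\ket{11}}{\sqrt{1+\lambda}} .
\]

\section{The case that the seed is maximally entangled}

We begin with EPR pairs, for which a short entropy argument is enough.

\subsection{A necessary condition}

For $0\le u\le1$ define
\[
f(u)=1-h\Big(\frac{1+\sqrt u}{2}\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{u^k}{2k(2k-1)} .
\]
The series shows that $f$ is convex and increasing, and that $u/(2\ln2)\le f(u)\le u$.

\begin{proposition}\label{prop:flat}
Suppose a maximally entangled state of Schmidt rank $D$ generates a pair $(X,Y)$ of strings in $\{\pm1\}^d$, and let $r=|\E\langle X,Y\rangle|/d$. Then
\[
\log D\ \ge\ d\,f(r)-\frac{2d-H(X)-H(Y)}2 .
\]
\end{proposition}

\begin{proof}
Let $\tau=\tr/D$, and let $\{A_x\}$ and $\{B_y\}$ be the measurements. Put $E_j=\sum_xx_jA_x$ and $F_j=\sum_yy_jB_y$, and let $u_A=\frac1d\sum_j\tau(E_j^2)$ and $u_B=\frac1d\sum_j\tau(F_j^2)$. Since $\E X_jY_j=\tau(E_j^TF_j)$, we have $r\le(u_A+u_B)/2$.

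Consider the state after Alice has measured, with Bob's system $B$ still intact. The outcome $X_j=\pm1$ leaves Bob with the unnormalized state $(I\pm E_j^T)/(2D)$. These two matrices commute and sum to $I/D$, so $H(X_j|B)=1-\tau(f(E_j^2))$. We have $I(X:B)\le\log D$ because $X$ is classical. Strong subadditivity and the convexity of $f$ then give
\[
H(X)-\log D\le H(X|B)\le\sum_jH(X_j|B)\le d-d\,f(u_A).
\]
The same holds for $Y$ and $u_B$. Averaging the two inequalities and using $f(r)\le(f(u_A)+f(u_B))/2$ proves the claim.
\end{proof}

\subsection{An exponential separation}

For $n\ge1$ let $d=2^n-1$, and define a correlation on $\{\pm1\}^d\times\{\pm1\}^d$ by
\begin{equation}\label{eq:Pn}
P_n(x,y)=\frac1{4^d}\cdot\frac{1+g+g^2}{2},\qquad g=g(x,y)=\frac{\langle x,y\rangle}{\sqrt d}.
\end{equation}
Every entry is at least $\frac38\cdot4^{-d}$. For fixed $x$ and uniform $y$, the odd moments of $g$ vanish, $\E g^2=1$ and $\E g^4\le3$. Hence $P_n$ is a probability distribution with uniform marginals, and
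\begin{equation}\label{eq:moments}
\E_{P_n}g=\tfrac12,\qquad \E_{P_n}g^2\le2 .
\end{equation}

\begin{theorem}\label{thm:epr}
We have $\Q(P_n)\le n$. If $m$ EPR pairs generate $P_n$ exactly, then
\[
m\ge\frac{\sqrt{2^n-1}}{4\ln2}.
\]
Moreover, $2^n-1$ EPR pairs, or as many shared random bits, suffice.
\end{theorem}

\begin{proof}
Consider the state
\[
\ket\psi=\frac1{\sqrt2}\Big(\ket{00}+\frac{e^{i\pi/3}}{\sqrt d}\sum_{j=1}^d\ket{jj}\Big),
\]
which has Schmidt rank $2^n$. Let $\ket{\xi_x}=\ket0+\sum_jx_j\ket j$. The matrices $2^{-d}\ket{\xi_x}\bra{\xi_x}$ sum to $I$. If both parties use this measurement, then $(x,y)$ has probability $4^{-d}|1+e^{i\pi/3}g|^2/2=P_n(x,y)$.

For the lower bound, apply Proposition~\ref{prop:flat} with $H(X)=H(Y)=d$ and $r=1/(2\sqrt d)$. It gives $m\ge dr/(2\ln2)=\sqrt d/(4\ln2)$. For the last claim, the parties share a uniform $x$, and Bob samples $y$ from $P_n(y|x)$.
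\end{proof}

In the language of \cite{CLLWY23}, the matrix $P_n$ has a diagonal form of size $d+1$. By the same proof, every diagonal form in which $\Lambda$ is a multiple of the identity has size at least $e^{\sqrt d/4}$.

\begin{example}\label{ex:dsbs}
Let $\rho$ be an EPR pair. If $(X,Y)$ is within total variation distance $o(1)$ of $W_r^{\otimes d}$, then $H(X)$ and $H(Y)$ are $d-o(d)$, and $\E\langle X,Y\rangle=rd+o(d)$. Proposition~\ref{prop:flat} gives $R_\rho(r)\ge f(r)$. Shared random bits achieve Wyner's common information $2f(r)-f(r^2)$ \cite{Wyn75,Cuf13}. Hence
\[
f(r)\le R_\rho(r)\le 2f(r),
\]
and EPR pairs save at most a factor of two over classical seeds.

With sublinear communication, the EPR rate is at most the entanglement entropy of any pure state that generates $W_r$ \cite{THLD02}. Measuring $\sqrt{1-p}\ket{00}+\sqrt p\ket{11}$ in the basis $\ket\pm$ gives $W_r$ with $r=2\sqrt{p(1-p)}$. That rate is therefore $O(r^2\log(1/r))$, and the ratio of the two rates is unbounded as $r\to0$.
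\end{example}

\section{The case that the seed is partially entangled}

We now show that copies of $\ket{\phi_\lambda}$ do much better. In this section $\lambda\in(0,1)$ is fixed and $q=\lambda/(1+\lambda)$. The squared Schmidt coefficients of $\ket{\phi_\lambda}^{\otimes m}$ have the form $t_k=\lambda^k(1+\lambda)^{-m}$. We say that a Schmidt term with squared coefficient $t_k$ lies on \emph{level} $k$. The total mass of level $k$ is
\[
b_k=\binom mkq^k(1-q)^{m-k},
\]
where $b_k=0$ outside $0\le k\le m$.

\subsection{Matching Schmidt coefficients}

\begin{lemma}\label{lem:match}
Let $\ket\chi$ be a pure state with squared Schmidt coefficients $\lambda^{k_i}/Z$, where the $k_i\ge0$ are integers. Let $\nu_k$ be the total mass of the terms with $k_i=k$. Let $w$ be a finitely supported nonnegative sequence on the integers $l\ge0$, and put $\zeta=Z(1+\lambda)^{-m}/(1-\lambda)$. Then there is a bipartite vector $\ket J$ with $\|J\|^2\ge\|w\|_1-\zeta$ such that:
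\begin{enumerate}
\item[(i)] if the convolution satisfies $\nu*w\le b$ entrywise, then local partial isometries map $\ket{\phi_\lambda}^{\otimes m}$ to $\ket\chi\otimes\ket J$;
\item[(ii)] in any case, local isometries map $\ket{\phi_\lambda}^{\otimes m}$ to a vector whose squared distance from $\ket\chi\otimes\ket J$ is at most $\|\nu*w-b\|_1+\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $l$, give $\ket J$ the squared Schmidt coefficient $Zt_l$ with multiplicity $\lfloor w_l/(Zt_l)\rfloor$. The resulting masses $w'_l$ satisfy $0\le w_l-w_l'\le Zt_l$, so $\|w-w'\|_1\le\zeta$. The squared Schmidt coefficients of $\ket\chi\otimes\ket J$ are $t_{k_i+l}$, and its mass on level $k$ is $(\nu*w')_k$.

On each level, identify as many Schmidt terms of the two vectors as possible, and send the unmatched terms of $\ket{\phi_\lambda}^{\otimes m}$ to fresh basis vectors. The unmatched terms of both vectors have total mass $\|\nu*w'-b\|_1$, which gives (ii). Under the assumption of (i), every term of $\ket\chi\otimes\ket J$ is matched, and the parties project away the fresh basis vectors.
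\end{proof}

\subsection{Quadratically many copies suffice}

\begin{theorem}\label{thm:upper}
For every $\lambda\in(0,1)$ there are $c,C>0$ such that $e_{\phi_\lambda}(n,m)\ge c\,e^{-Cn^2/m}$ whenever $n\geq 1$ and $m\ge Cn$.
\end{theorem}

\begin{proof}
Let $P$ be generated by a pure state $\ket\psi$ with at most $2^n$ squared Schmidt coefficients $a_i$. Fix $0<\epsilon\le1$, and let $k_i\ge0$ be the largest integer with $\lambda^{k_i}\ge\max(a_i,\epsilon2^{-n})$. Then
\[
k_i\le K:=\Big\lceil\frac{\ln(2^n/\epsilon)}{\ln(1/\lambda)}\Big\rceil,\qquad Z:=\sum_i\lambda^{k_i}\le\frac{1+\epsilon}\lambda .
\]
Let $\ket\chi$ have squared Schmidt coefficients $\lambda^{k_i}/Z$ in the Schmidt bases of $\ket\psi$. Alice's diagonal contraction with entries $\sqrt{a_i/\lambda^{k_i}}$ maps $\ket\chi$ to $\ket\psi/\sqrt Z$.

Put $w_l=\min_{0\le j\le K}b_{l+j}$. Since $\nu$ is a probability distribution on $\{0,\dots,K\}$, we have $\nu*w\le b$. The parties apply Lemma~\ref{lem:match}(i), then the contraction, and then the measurements for $P$. Each party aborts if one of its own steps fails. This shows that
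\begin{equation}\label{eq:effw}
e_{\phi_\lambda}(n,m)\ge\frac{\lambda}{1+\epsilon}\|w\|_1-\frac{(1+\lambda)^{-m}}{1-\lambda}.
\end{equation}
Stirling's formula, together with the bound of relative entropy by the $\chi^2$-divergence, gives
\[
b_k\ge\frac1{\sqrt{2m}}\exp\Big(-\frac{(k-qm)^2}{q(1-q)m}\Big)\qquad(0\le k\le m).
\]
Suppose $m\ge\max(16,4K)$. There are at least $\sqrt m/2$ integers $l$ in $[qm,qm+\sqrt m]$, and each has $l+K\le m$ because $q<1/2$. Summing over them,
\[
\|w\|_1\ge\frac1{2\sqrt2}\exp\Big(-\frac{2+2K^2/m}{q(1-q)}\Big).
\]
Take $\epsilon=1$, so that $K=O(n)$. If $m\ge Cn$ with $C$ large enough, the second term of Eq.~\eqref{eq:effw} is at most half of the first, and the theorem follows.
\end{proof}

For most pure states the aborts can be removed. The qualitative statement is known \cite{vLSWW24,ACC26}, and we record the number of copies.

\begin{corollary}\label{cor:generic}
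Let $\ket\phi$ be a pure state such that the ratios of its nonzero squared Schmidt coefficients generate a dense subgroup of the positive reals. For every $\epsilon>0$, $O_{\phi,\epsilon}(n^2)$ copies of $\ket\phi$ generate any $P$ with $\Q(P)\le n$, without aborts, within total variation distance $\epsilon$.
\end{corollary}

\begin{proof}
We may assume $\epsilon<1$. Some fixed tensor power of $\ket\phi$ has two squared Schmidt coefficients with ratio $\lambda\in(1-\epsilon,1)$. Both parties test whether they are in the span of the two corresponding Schmidt vectors. Their answers agree, and a positive answer leaves them with $\ket{\phi_\lambda}$. So $O_{\phi,\epsilon}(m)$ copies of $\ket\phi$ yield $m$ copies of $\ket{\phi_\lambda}$ with probability at least $1-\epsilon$.

The sequence $b$ is unimodal, so $\sum_k|b_{k+1}-b_k|=2\max_kb_k=O(1/\sqrt m)$. Since $w_l\ge b_l-\sum_{j=0}^{K-1}|b_{l+j+1}-b_{l+j}|$, we get $\|w\|_1\ge1-O(K/\sqrt m)$. By Eq.~\eqref{eq:effw}, the efficiency is $1-O(\epsilon)$ for some $m=O_{\phi,\epsilon}(n^2)$. Replace aborts by arbitrary outputs and rescale $\epsilon$.
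\end{proof}

\section{The general case that the seed is mixed}

Theorem~\ref{thm:upper} applies to any state from which the parties can extract $\ket{\phi_\lambda}$ while agreeing on when they have done so. This suggests the following definition.

\begin{definition}\label{def:tilted}
A state $\rho$ on $\h_A\otimes\h_B$ is \emph{tilted} if there are $\lambda\in(0,1)$ and orthogonal decompositions $\h_A=(\mathbb C^2\otimes\mathcal K_A)\oplus\mathcal R_A$ and $\h_B=(\mathbb C^2\otimes\mathcal K_B)\oplus\mathcal R_B$ such that
\[
\supp\rho\subseteq\big(\ket{\phi_\lambda}\otimes\mathcal K_A\otimes\mathcal K_B\big)\oplus(\mathcal R_A\otimes\mathcal R_B)
\qquad\text{and}\qquad\supp\rho\not\subseteq\mathcal R_A\otimes\mathcal R_B .
\]
\end{definition}

\begin{example}
A pure state is tilted if and only if it has two different nonzero Schmidt coefficients. Indeed, two such Schmidt terms give the required decomposition. Conversely, the Schmidt coefficients of a tilted pure state include those of a nonzero vector $\ket{\phi_\lambda}\otimes\ket\xi$. Separable states and full-rank states are never tilted. A two-qubit state is tilted only if it is pure.
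\end{example}

We will prove that no other state is universal. The proof of Proposition~\ref{prop:flat} used a maximally mixed marginal and did not allow aborts, so we need a different argument.

\subsection{A general necessary condition}

The first step splits the observables $E_j$ into two parts, one with small column norm and one with small row norm. We use the following known inequality \cite{Oli10,Tro12}: for Hermitian matrices $K_1,\dots,K_d$,
\begin{equation}\label{eq:mgf}
\E_x\tr\exp\Big(\sum_jx_jK_j\Big)\le\tr\exp\Big(\frac12\sum_jK_j^2\Big).
\end{equation}

\begin{lemma}\label{lem:split}
For $x\in\{\pm1\}^d$, let $A(x)$ be PSD matrices of size $D$ with $\E A(x)\le I$ and $\|A(x)\|\le L$. Let $\ell\ge\ln(2D(L+1))$. Then there are matrices $M_1,\dots,M_d$ such that
\[
\E[x_jA(x)]=M_j+M_j^\dagger\qquad\text{and}\qquad\sum_jM_j^\dagger M_j\le2\ell I .
\]
\end{lemma}

\begin{proof}
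Put $E_j=\E[x_jA(x)]$. The tuples $(M_j+M_j^\dagger)_j$ with $\sum_jM_j^\dagger M_j\le2\ell I$ form a compact convex set. Given Hermitian $H_1,\dots,H_d$, let $S=(\sum_jH_j^2)^{1/2}$. The choice $M_j=\sqrt{2\ell}\,H_jS^{-1}$, with the inverse taken on the support, is admissible and gives $\sum_j\tr(H_j(M_j+M_j^\dagger))=2\sqrt{2\ell}\tr S$. By the separating hyperplane theorem, it suffices to prove that
\begin{equation}\label{eq:dual}
\sum_j\tr(H_jE_j)\le2\sqrt{2\ell}\,\tr S
\end{equation}
for all Hermitian $H_j$. By continuity we may assume that $S$ is invertible.

Let $T=S+\sum_jH_jS^{-1}H_j$. Then $\tr T=2\tr S$. Since $T\ge S$, we have $\sum_jH_jT^{-1}H_j\le\sum_jH_jS^{-1}H_j\le T$. Hence the matrices $K_j=T^{-1/2}H_jT^{-1/2}$ satisfy $\sum_jK_j^2\le I$. Put $u(x)=\|\sum_jx_jK_j\|$. Then $\sum_jx_jH_j\le u(x)T$, and Eq.~\eqref{eq:mgf} gives $\E e^{\theta u}\le2De^{\theta^2/2}$ for $\theta>0$.

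The function $v(x)=\tr(TA(x))/\tr T$ satisfies $0\le v\le L$ and $\E v\le1$. So $v'=v+1-\E v$ is a probability density with $v\le v'\le L+1$. By Jensen's inequality,
\[
\theta\,\E[vu]\le\theta\,\E[v'u]\le\ln\E[v'e^{\theta u}]\le\ell+\theta^2/2 .
\]
With $\theta=\sqrt{2\ell}$ this reads $\E[vu]\le\sqrt{2\ell}$. Therefore
\[
\sum_j\tr(H_jE_j)=\E\tr\Big(A(x)\sum_jx_jH_j\Big)\le\E[vu]\tr T\le2\sqrt{2\ell}\,\tr S,
\]
which is Eq.~\eqref{eq:dual}.
\end{proof}

\begin{proposition}\label{prop:general}
Let $\sigma$ be a seed with local dimensions at most $D$, and put $\ell=2\ln D+5$. Let $A_x$ and $B_y$, for $x,y\in\{\pm1\}^d$, be PSD matrices with $\sum_xA_x\le I$ and $\sum_yB_y\le I$. Then there are sets $G_A,G_B\subseteq\{\pm1\}^d$, each of density at least $63/64$, and matrices $M_j,N_j$ for $1\le j\le d$, such that
\begin{equation}\label{eq:rowcol}
\sum_jM_j^\dagger M_j\le2\ell I,\qquad\sum_jM_jM_j^\dagger\le(2d+4\ell)I,
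\end{equation}
the same two bounds hold for the $N_j$, and
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_{x\in G_A,\,y\in G_B}\langle x,y\rangle\tr\big(\sigma(A_x\otimes B_y)\big)\le4\ell+2\Big|\sum_j\tr\big(\sigma(M_j\otimes N_j)\big)\Big| .
\end{equation}
\end{proposition}

\begin{proof}
Let $G_A=\{x:\tr A_x\le64D2^{-d}\}$. Its density is at least $63/64$ because $\sum_x\tr A_x\le D$. Apply Lemma~\ref{lem:split} to $A(x)=2^d\one_{G_A}(x)A_x$ with $L=64D$. We obtain
\[
E_j:=\sum_{x\in G_A}x_jA_x=M_j+M_j^\dagger
\]
and the first bound in Eq.~\eqref{eq:rowcol}. The second bound follows from $\|E_j\|\le1$ and
\[
M_jM_j^\dagger=(E_j-M_j)^\dagger(E_j-M_j)\le2E_j^2+2M_j^\dagger M_j .
\]
Define $G_B$ and $N_j$ in the same way. Then
\[
\Gamma=2\operatorname{Re}\sum_j\tr\big(\sigma(M_j^\dagger\otimes N_j)\big)+2\operatorname{Re}\sum_j\tr\big(\sigma(M_j\otimes N_j)\big).
\]
By the Cauchy--Schwarz inequality, the modulus of the first sum is at most
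\[
\Big(\sum_j\tr(\sigma_AM_j^\dagger M_j)\Big)^{1/2}\Big(\sum_j\tr(\sigma_BN_j^\dagger N_j)\Big)^{1/2}\le2\ell .\qedhere
\]
\end{proof}

The next lemma shows that generating $P_n$ forces $\Gamma$ to be large.

\begin{lemma}\label{lem:robust}
There is an absolute constant $\epsilon_0>0$ with the following property. If the matrices in Proposition~\ref{prop:general} satisfy Eq.~\eqref{eq:eff} for a target $P'$ with $\KL(P'\|P_n)\le\epsilon_0$, then $\Gamma\ge\eta\sqrt d/8$.
\end{lemma}

\begin{proof}
Let $\tilde g=g\cdot\one_{G_A\times G_B}$, so that $\Gamma=\eta\sqrt d\;\E_{P'}\tilde g$. The marginals of $P_n$ are uniform, so the complement of $G_A\times G_B$ has $P_n$-probability at most $1/32$. By Eq.~\eqref{eq:moments} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:quarter}
\E_{P_n}\tilde g\ge\tfrac12-\sqrt{2/32}=\tfrac14 .
\end{equation}
Under the uniform distribution, $\Pr(|g|>t)\le2e^{-t^2/2}$. Hence $\E_{P_n}[g^2e^{|g|}]\le C_0$ for an absolute constant $C_0\ge1$. For $0<\theta\le1$ we have $e^{-\theta\tilde g}\le1-\theta\tilde g+\theta^2g^2e^{|g|}$. The variational formula for relative entropy now gives
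\[
-\theta\,\E_{P'}\tilde g\le\KL(P'\|P_n)+\ln\E_{P_n}e^{-\theta\tilde g}\le\epsilon_0-\theta/4+C_0\theta^2 .
\]
With $\theta=1/(16C_0)$ and $\epsilon_0=\theta/16$ we get $\E_{P'}\tilde g\ge1/8$.
\end{proof}

\subsection{A weighted maximal correlation}

It remains to bound the last term of Eq.~\eqref{eq:Gamma}. For an invertible state $\alpha$ and $0\le s\le1$, define the Hilbert space norm
\[
\|M\|_{\alpha,s}=\big\|\alpha^{(1-s)/2}M\alpha^{s/2}\big\|_2 .
\]
In an eigenbasis of $\alpha$ we have $\|M\|_{\alpha,s}^2=\sum_{a,b}\alpha_a^{1-s}\alpha_b^s|M_{ab}|^2$, so H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_j\|M_j\|_{\alpha,s}^2\le\Big(\sum_j\tr(\alpha M_j^\dagger M_j)\Big)^s\Big(\sum_j\tr(\alpha M_jM_j^\dagger)\Big)^{1-s}.
\end{equation}
For a seed $\sigma$ let
\[
\mu_s(\sigma)=\max_{M,N\ne0}\frac{|\tr(\sigma(M\otimes N))|}{\|M\|_{\sigma_A,s}\,\|N\|_{\sigma_B,s}} .
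\]
Unlike in \cite{Bei13}, the matrices are not required to have mean zero, so $\mu_s\ge1$. This quantity is the largest singular value of a bilinear form, and both the form and the inner products respect tensor products. Hence
\begin{equation}\label{eq:tensor}
\mu_s(\sigma\otimes\sigma')=\mu_s(\sigma)\mu_s(\sigma').
\end{equation}
Suppose $\mu_s(\sigma)=1$ for some $s\in[\frac12,1]$. Then Eqs.~\eqref{eq:rowcol}, \eqref{eq:Gamma} and \eqref{eq:holder}, with the Cauchy--Schwarz inequality over $j$, yield
\begin{equation}\label{eq:key}
\Gamma\le4\ell+2(2\ell)^s(2d+4\ell)^{1-s}\le10\ell+4\ell^sd^{1-s}\le14\,\ell\,d^{1-s}.
\end{equation}
In view of Lemma~\ref{lem:robust}, any $s>1/2$ therefore gives an exponential lower bound.

\begin{example}\label{ex:mu}
A maximally entangled state has $\mu_s=1$ for all $s$. Indeed, the form is $\tau(M^TN)$ and the squared norm is $\tau(M^\dagger M)$, where $\tau$ is the normalized trace. Shared randomness $\sum_ap_a\ket{aa}\bra{aa}$ also has $\mu_s=1$ for all $s$, since the form is $\sum_ap_aM_{aa}N_{aa}$ and the squared norm is at least $\sum_ap_a|M_{aa}|^2$.
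\end{example}

The following structural result is the heart of the classification.

\begin{theorem}\label{thm:structure}
If $\rho$ is not tilted, then $\mu_s(\rho)=1$ for some $s\in(\frac12,1]$.
\end{theorem}

\begin{proof}
If the restriction of $\rho$ to the supports of its marginals is tilted, then so is $\rho$. We may thus assume that $\alpha=\rho_A$ and $\beta=\rho_B$ are invertible. Equip matrices with the inner product $\langle V,U\rangle=\tr(V^\dagger U)$, and consider the positive definite operators $\Delta_AU=\alpha U\alpha^{-1}$ and $\Delta_BV=\beta V\beta^{-1}$. Define a linear map $T$ by
\[
\langle V,TU\rangle=\tr\Big(\rho\,\big(\alpha^{-1/4}U\alpha^{-1/4}\otimes\beta^{-1/4}V^\dagger\beta^{-1/4}\big)\Big).
\]
Substituting $M=\alpha^{(s-1)/2}U\alpha^{-s/2}$ and $N=\beta^{(s-1)/2}V^\dagger\beta^{-s/2}$ in the definition of $\mu_s$ shows that
\begin{equation}\label{eq:muT}
\mu_{1/2+2z}(\rho)=\big\|\Delta_B^{-z}\,T\,\Delta_A^{z}\big\|\qquad(0\le z\le\tfrac14).
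\end{equation}
From now on we write an operator on $\h_A$ or $\h_B$ for its extension to $\h_A\otimes\h_B$.

\emph{Step 1: a family of contractions.} For complex $z$ let $T(z)=\Delta_B^zT\Delta_A^z$. Note that the sign of one exponent differs from Eq.~\eqref{eq:muT}. Direct substitution gives
\begin{align}
\langle V,T(\tfrac14)U\rangle&=\big\langle V\beta^{-1/2}\rho^{1/2},\ U\alpha^{-1/2}\rho^{1/2}\big\rangle,\label{eq:right}\\
\langle V,T(-\tfrac14)U\rangle&=\big\langle U^\dagger\alpha^{-1/2}\rho^{1/2},\ V^\dagger\beta^{-1/2}\rho^{1/2}\big\rangle.\label{eq:left}
\end{align}
In each line, the vector that involves $U$ has norm $\|U\|_2$, and the vector that involves $V$ has norm $\|V\|_2$. So $\|T(\pm\frac14)\|\le1$. Imaginary powers of $\Delta_A$ and $\Delta_B$ are unitary, and the three lines theorem gives $\|T(z)\|\le1$ on the whole strip $|\operatorname{Re}z|\le\frac14$.

Let $\mathcal U=\ker(I-T^\dagger T)$ be the subspace on which $T$ preserves norms. For a unit vector $U\in\mathcal U$, the holomorphic function $\langle TU,T(z)U\rangle$ has modulus at most $1$ on the strip and equals $1$ at $z=0$. By the maximum principle it is constant. Hence $T(z)U=TU$ on the strip, and by analyticity everywhere. That is,
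\begin{equation}\label{eq:intertwine}
T\Delta_A^zU=\Delta_B^{-z}TU\qquad\text{for all }U\in\mathcal U\text{ and }z\in\mathbb C .
\end{equation}
Taking $z$ imaginary shows that $\mathcal U$ is invariant under all imaginary powers of $\Delta_A$, and hence under $\Delta_A$.

\emph{Step 2: the case that $\Delta_A$ is the identity on $\mathcal U$.} By Eq.~\eqref{eq:intertwine}, $\Delta_B$ is then the identity on $\mathcal V=T\mathcal U$. The map $T$ sends $\mathcal U^\perp$ into $\mathcal V^\perp$, with norm strictly less than $1$. These two complements are invariant under $\Delta_A$ and $\Delta_B$ respectively. So $\Delta_B^{-z}T\Delta_A^z$ is block diagonal. Its block from $\mathcal U$ to $\mathcal V$ is an isometry. By continuity, its other block has norm less than $1$ for small $z>0$. Eq.~\eqref{eq:muT} now gives the conclusion of the theorem.

\emph{Step 3: otherwise, $\rho$ is tilted.} In the remaining case there is a unit vector $U\in\mathcal U$ with $\Delta_AU=\gamma U$ and $\gamma\ne1$. Let $V=TU$. By Eq.~\eqref{eq:intertwine}, $\Delta_BV=\gamma^{-1}V$. Put $M=\alpha^{-1/4}U\alpha^{-1/4}$ and $N=\beta^{-1/4}V^\dagger\beta^{-1/4}$. Then
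\[
U\alpha^{-1/2}=\gamma^{1/4}M,\quad V\beta^{-1/2}=\gamma^{-1/4}N^\dagger,\quad U^\dagger\alpha^{-1/2}=\gamma^{-1/4}M^\dagger,\quad V^\dagger\beta^{-1/2}=\gamma^{1/4}N .
\]
The inner products in Eqs.~\eqref{eq:right} and \eqref{eq:left} equal $1$, so in each of them the two unit vectors coincide. With $a=\gamma^{-1/2}\ne1$, this says that
\begin{equation}\label{eq:ladder}
M\xi=aN^\dagger\xi\qquad\text{and}\qquad M^\dagger\xi=a^{-1}N\xi\qquad\text{for all }\xi\in\supp\rho .
\end{equation}
The matrix $M$ is nilpotent, because $\alpha M\alpha^{-1}=\gamma M$. Let $k\geq 1$ be the largest integer with $M^k\ne0$. Operators on different sides commute, so Eq.~\eqref{eq:ladder} also holds for $(M^k,N^k,a^k)$. After this replacement we have $M\ne0$ and $M^2=0$. Then $(N^\dagger)^2$ annihilates $\supp\rho$, and so $N^2=0$ because $\beta$ is invertible.

For the rest of the proof let $\xi\in\supp\rho$. Eq.~\eqref{eq:ladder} gives $M^\dagger M\xi=aN^\dagger M^\dagger\xi=N^\dagger N\xi$. By iteration, any polynomial in $M^\dagger M$ acts on $\xi$ like the same polynomial in $N^\dagger N$. Fix a nonzero eigenvalue $\kappa$ of $M^\dagger M$. Let $\Pi_0$ and $\Pi_0'$ be the spectral projections of $M^\dagger M$ and $N^\dagger N$ for $\kappa$, so that $\Pi_0\xi=\Pi_0'\xi$. Define
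\[
v=\kappa^{-1/2}M\Pi_0,\qquad v'=\kappa^{-1/2}N\Pi_0',\qquad\Pi_1=vv^\dagger,\qquad\Pi_1'=v'v'^\dagger .
\]
Then $v$ and $v'$ are partial isometries with initial projections $\Pi_0$ and $\Pi_0'$. The range of $M$ lies in its kernel, so $\Pi_0\Pi_1=0$. Likewise $\Pi_0'\Pi_1'=0$. Next,
\[
v\xi=\kappa^{-1/2}\Pi_0'M\xi=a\,v'^\dagger\xi,\qquad v^\dagger\xi=\kappa^{-1/2}a^{-1}N\Pi_0\xi=a^{-1}v'\xi .
\]
It follows that $\Pi_1\xi=a^{-1}(v\otimes v')\xi=\Pi_1'\xi$. Writing $\xi_0=(\Pi_0\otimes\Pi_0')\xi$, we conclude that
\[
\xi=\xi_0+a^{-1}(v\otimes v')\xi_0+\big((I-\Pi_0-\Pi_1)\otimes(I-\Pi_0'-\Pi_1')\big)\xi .
\]
Let $\mathcal K_A$ be the range of $\Pi_0$. Identify $\mathbb C^2\otimes\mathcal K_A$ with the range of $\Pi_0+\Pi_1$ through $\ket0u\mapsto u$ and $\ket1u\mapsto vu$, and do the same for Bob. The first two terms then become $(\ket{00}+a^{-1}\ket{11})\otimes\xi_0$. Since $\Pi_0\ne0$ and $\alpha$ is invertible, $\xi_0=\Pi_0\xi$ is nonzero for some $\xi$. After exchanging the labels $0$ and $1$ if necessary, $\rho$ is tilted with $\lambda=\min(a^2,a^{-2})$. This contradicts the hypothesis.
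\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm:main}
Let $\rho$ be a finite-dimensional bipartite state. Then $\rho$ is universal, with local aborts allowed as in Eq.~\eqref{eq:eff}, if and only if it is tilted. More precisely:
\begin{enumerate}
\item[(a)] If $\rho$ is tilted, there are $c,C>0$ such that, for all $n\ge1$ and $m\ge Cn$,
\[
c\,e^{-Cn^2/m}\le e_\rho(n,m)\le Cm\,e^{-cn^2/m}.
\]
\item[(b)] If $\rho$ is not tilted, there are $\delta,C>0$ such that, for all $n,m\ge1$,
\[
\eff(\rho^{\otimes m},P_n)\le Cm\,2^{-\delta n}.
\]
This remains true if the seed also contains $m$ EPR pairs and a shared random $m$-bit string with any distribution, and if $P_n$ is replaced by any $P'$ with $\KL(P'\|P_n)\le\epsilon_0$. For a maximally entangled $\rho$ one can take $\delta=1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(b) Take $s$ from Theorem~\ref{thm:structure}, or $s=1$ if $\rho$ is maximally entangled. By Eq.~\eqref{eq:tensor} and Example~\ref{ex:mu}, the whole seed $\sigma$ has $\mu_s(\sigma)=1$. It also has $\ell=O(m)$. Lemma~\ref{lem:robust} and Eq.~\eqref{eq:key} give $\eta\le112\,\ell\,d^{1/2-s}$. Since $d\ge2^{n-1}$, the claim holds with $\delta=s-1/2$.

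(a) For the lower bound, each party measures on each copy which summand of Definition~\ref{def:tilted} it is in. The two outcomes always agree. With a fixed probability $\pi>0$, the copy yields $\ket{\phi_\lambda}$. If $m$ is large enough, then with probability at least $1/2$ there are at least $\pi m/2$ such copies. The parties apply Theorem~\ref{thm:upper} to the first $\lceil\pi m/2\rceil$ of them, and abort if there are too few.

For the upper bound we use the target $P_n$, and we may assume $n\ge2$ and $m\ge2n$. Purify $\rho$ by giving the purifying system to Alice, and let $\Lambda_1$ be the diagonal matrix of nonzero Schmidt coefficients of this purification. Then $\sigma=\rho^{\otimes m}$ has a purification with Schmidt matrix $\Lambda=\Lambda_1^{\otimes m}$. Compress the operators $M_j\otimes I$ and $N_j$ from Proposition~\ref{prop:general} to the Schmidt supports, and keep the names $M_j$ and $N_j$. The first bound in Eq.~\eqref{eq:rowcol} is preserved, and in the Schmidt bases the sum in Eq.~\eqref{eq:Gamma} equals
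\[
\sum_j\tr(N_j^T\Lambda M_j\Lambda)=\tr\big(\mathbf N\,(I_d\otimes\Lambda)\,\mathbf M\,\Lambda\big).
\]
Here $\mathbf M$ is the block column with blocks $M_j$, and $\mathbf N$ is the block row with blocks $N_j^T$. Both have operator norm at most $\sqrt{2\ell}$. For $|\theta|\le1/4$ define $p_\pm$ by $1/p_\pm=1/2\pm\theta$. By H\"older's inequality, the modulus of the trace is at most
\[
2\ell\,\|I_d\otimes\Lambda\|_{p_-}\|\Lambda\|_{p_+}=2\ell\,d^{1/2-\theta}\big(\|\Lambda_1\|_{p_-}\|\Lambda_1\|_{p_+}\big)^m .
\]
The function $\theta\mapsto\ln(\|\Lambda_1\|_{p_-}\|\Lambda_1\|_{p_+})$ is smooth and even, and it vanishes at $0$. So it is at most $C_1\theta^2$ on $[-\frac14,\frac14]$, for some $C_1\ge1$ that depends only on $\rho$. Lemma~\ref{lem:robust} and Eq.~\eqref{eq:Gamma} now give
\[
\eta\le64\,\ell\,d^{-\theta}e^{C_1m\theta^2}.
\]
Choose $\theta=\ln d/(2C_1m)$, which is at most $1/4$. Since $\ln d\ge n/2$, we obtain $\eta\le64\,\ell\,e^{-n^2/(16C_1m)}$, where $\ell=O(m)$.
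\end{proof}

For a tilted state, $O(n^2)$ copies thus give constant efficiency, and the number of copies needed for efficiency $1/n$ is $\Theta(n^2/\log n)$. No fixed state achieves a linear overhead. Part (b) also limits the help that communication can give.

\begin{corollary}
Let $\rho$ be a state that is not tilted, and let $\delta$ be as in Theorem~\ref{thm:main}(b). Suppose $P_n$ is generated exactly from $m\geq 1$ copies of $\rho$ with at most $k$ bits of two-way classical communication. Then $k\ge\delta n-\log(m+k)-O(1)$.
\end{corollary}

\begin{proof}
Pad all transcripts to length $k$. Then $P_n(x,y)=\sum_t\tr(\rho^{\otimes m}(A_{t,x}\otimes B_{t,y}))$ for PSD matrices with $\sum_xA_{t,x}\le I$ and $\sum_yB_{t,y}\le I$ for each transcript $t$. If $t$ is instead a uniform shared random string, these matrices generate $P_n$ with efficiency $2^{-k}$ and no communication. Apply Theorem~\ref{thm:main}(b) with $m+k$ in place of $m$.
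\end{proof}

So with $2^{o(n)}$ EPR pairs, $(\frac12-o(1))n$ bits must be exchanged, while $2n$ bits and $n$ EPR pairs suffice by teleportation. We close the section with two remarks on other error measures. In both, $\rho$ is not tilted, the seed is $\rho^{\otimes m}$, and there are no aborts.

\begin{remark}\label{rem:tv}
Generating $P_n$ within total variation distance $\epsilon$ requires $m=\Omega(\min(2^{\delta n},\epsilon^{-2}))$. To see this, note that on $G_A\times G_B$ the output distribution satisfies $P'(x,y)\le\|A_x\|\|B_y\|\le(64D)^24^{-d}$. Splitting at $|g|=t$ gives
\[
|\E_{P'}\tilde g-\E_{P_n}\tilde g|\le2t\epsilon+2/t+(64D)^2\sqrt2\,e^{-t^2/4}.
\]
Take $t=32\sqrt\ell$. If $\epsilon\le1/(1024\sqrt\ell)$, the right-hand side is at most $1/8$. Then $\Gamma\ge\sqrt d/8$ by Eq.~\eqref{eq:quarter}, and Eq.~\eqref{eq:key} gives $\ell=\Omega(2^{\delta n})$. Otherwise $\ell=\Omega(\epsilon^{-2})$.
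\end{remark}

\begin{remark}\label{rem:cq}
If Bob's output may be quantum, the exponential bound holds at constant trace distance, for a separable target. Let
\[
\omega=2^{-d}\sum_x\ket x\bra x\otimes\ket{\omega_x}\bra{\omega_x},\qquad\ket{\omega_x}=\frac1{\sqrt2}\Big(\ket0+\frac1{\sqrt d}\sum_jx_j\ket j\Big).
\]
Up to a local phase, Alice's measurement in Theorem~\ref{thm:epr} prepares $\omega$ from $n$ qubits per party. Suppose a measurement $\{A_x\}$ and a channel $\mathcal N$ produce $\omega'$ from $\rho^{\otimes m}$, with $\|\omega-\omega'\|_1\le1/2$. The observable
\[
O=\frac1{\sqrt d}\sum_{x\in G_A}\ket x\bra x\otimes\sum_jx_j\big(\ket0\bra j+\ket j\bra0\big)
\]
has norm $1$ and $\tr(\omega O)\ge63/64$, so $\tr(\omega'O)\ge1/4$. By the Kadison--Schwarz inequality, the matrices $N_j=\mathcal N^*(\ket0\bra j)$ satisfy Eq.~\eqref{eq:rowcol}. Hence $\sqrt d\,\tr(\omega'O)$ obeys the bounds \eqref{eq:Gamma} and \eqref{eq:key}, and $m=\Omega(2^{\delta n})$.
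\end{remark}

\section{Generating many samples without aborts}

Aborts were needed in Theorem~\ref{thm:upper} mainly to round arbitrary Schmidt coefficients to powers of $\lambda$. For the source $W_r$, local noise can do the rounding instead. Tilted states are therefore singled out in the usual information-theoretic model as well.

\begin{theorem}\label{thm:rate}
Let $\rho$ be a finite-dimensional bipartite state. There are constants $c,C,\delta'>0$ such that the following holds for all sufficiently small $r>0$.
\begin{enumerate}
\item[(a)] If $\rho$ is tilted, then $c\,r^2\le R_\rho(r)\le C\,r^2\log^2(1/r)$.
\item[(b)] If $\rho$ is not tilted, then $R_\rho(r)\ge c\,r^{2-\delta'}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D_\rho\ge2$ bound the local dimensions of $\rho$.

(b) Let $R$ be an achievable rate, and apply Proposition~\ref{prop:general} to the protocol for $d$ samples. Under $W_r^{\otimes d}$, the variable $\langle x,y\rangle/d$ is bounded by $1$ in modulus and converges to $r$ in probability. The set $G_A\times G_B$ has probability at least $31/32$. As the error vanishes, $\Gamma\ge rd/2$ for large $d$. Also $\ell/d\to a:=2R\ln D_\rho$. With $s$ from Theorem~\ref{thm:structure}, Eqs.~\eqref{eq:tensor} and \eqref{eq:key} give $r/2\le10a+4a^s$. Hence $a\ge(r/28)^{1/s}$, and we take $\delta'=2-1/s>0$.

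(a) The outputs obtained from $m$ copies have mutual information at most $m\log D_\rho$. By continuity of entropy, $R_\rho(r)\log D_\rho\ge f(r^2)$, which gives the lower bound.

For the upper bound, a tilted state yields copies of $\ket{\phi_\lambda}$ at a positive rate, so we may assume that $\rho$ is $\ket{\phi_\lambda}$. Let $k$ be the largest integer with $r':=2\lambda^{k/2}/(1+\lambda^k)\ge r$. Then $\lambda^k=O(r^2)$ and $k=\Theta(\log(1/r))$. Measuring $\ket{\phi_{\lambda^k}}$ in the basis $\ket\pm$ gives $W_{r'}$, and random local flips turn $W_{r'}$ into $W_r$. So it suffices to prepare $\ket\chi=\ket{\phi_{\lambda^k}}^{\otimes d}$ with vanishing error.

We use Lemma~\ref{lem:match}(ii). Here $Z=(1+\lambda^k)^d$, and $\nu$ is the law of $kV$, where $V$ is binomial with parameters $d$ and $p=\lambda^k/(1+\lambda^k)$. Put
\[
m_1=\Big\lceil\frac{k^2p(1-p)}{q(1-q)}\,d\Big\rceil,\qquad m=2m_1,\qquad t=\lceil m_1q-kpd\rceil .
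\]
For $k\ge2$ we have $t\ge0$. Let $U_1$ and $U_2$ be binomial with parameters $m_1$ and $q$, with $U_1$ independent of $(U_2,V)$. Let $w$ be the law of $U_1+t$. Then $\nu*w$ is the law of $U_1+(kV+t)$, and $b$ is the law of $U_1+U_2$.

By the central limit theorem, $(kV+t-m_1q)/\sqrt d$ and $(U_2-m_1q)/\sqrt d$ have the same Gaussian limit. Under the quantile coupling, $(kV+t-U_2)/\sqrt d$ therefore tends to $0$ in probability. By unimodality, shifting $U_1$ by an integer $u$ changes its law by $O(|u|/\sqrt d)$ in $\ell_1$ norm. Thus $\|\nu*w-b\|_1\to0$.

Finally, $m\ge2k^2\lambda^kd$. So $\zeta\le e^{\lambda^kd}(1+\lambda)^{-m}/(1-\lambda)$ tends to $0$ as soon as $2k^2\ln(1+\lambda)>1$, which holds for small $r$. The error vanishes, and the rate is $\lim m/d=O(k^2\lambda^k)=O(r^2\log^2(1/r))$.
\end{proof}

\end{document}
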